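\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries Regression estimates for projection pursuit and sparse models whose computing time has an exponent independent of the number of terms}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bfseries Abstract}\\
If a regression function is a sum of $r$ terms from a dictionary of size $N$, exhaustive search over $N^r$ combinations estimates it at a nearly parametric rate for every design. A search of this kind causes the factor $n^{rd/(2p+1)}$ in the computing time of the projection pursuit estimate of Braun, Kohler and Krzy\.zak. We show that for fixed $r$ the search can be avoided. For sub-Gaussian responses, dictionary functions with bounded second moments and coefficients of polynomial size, we construct an estimate whose expected $L_2$ error is of order at most $\exp(c(r)(\log\log nN)^r)/n$. It needs $c(r)(nN)^{c_0}$ arithmetic operations per prediction, where $c_0$ is an absolute constant. Nothing is assumed about the correlations within the dictionary. For projection pursuit on a cube in $\R^d$ with an arbitrary design, this gives the rate $n^{-1+o(1)}$ in time $n^{O(d)}$ if the link function is known, bounded and Lipschitz and the weights are at most $n$. For unknown $(p,C)$-smooth links it gives the rate $n^{-2p/(2p+d^*)}$, with $d^*=c(r)(\log(d+3))^{r-1}$, in time $n^{O(1+d/(2p+1))}$. Neither time exponent depends on $r$. The last rate falls short of the univariate one, and the constants $c(r)$ are very large.

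\section{Introduction}

Structural assumptions on a regression function lead to good rates of convergence, but the estimates which achieve them usually solve a nonconvex least squares problem. This article studies the cost of that problem when the regression function is a sum of a few simple terms and the design is arbitrary.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\R^d\times\R$, and let $m(x)=\EXP\{Y|X=x\}$. An estimate $m_n$ is judged by its $L_2$ error $\int|m_n-m|^2d\PROB_X$. We always assume
\begin{equation}\label{subg}
\EXP\exp(c_3Y^2)\le c_4
\end{equation}
for some constants $c_3,c_4>0$.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $0<s\le1$. A function $g:\R\to\R$ is $(p,C)$-smooth if it has $q$ derivatives and $|g^{(q)}(u)-g^{(q)}(v)|\le C|u-v|^s$ for all $u,v$.
\end{definition}

For functions of $d$ variables with smoothness $p$, the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)). In the projection pursuit model
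\begin{equation}\label{pp}
m(x)=\sum_{l=1}^r g_l(a_l^Tx),\qquad \|a_l\|=1,
\end{equation}
of Friedman and Stuetzle (1981), with $(p,C)$-smooth links $g_l$, least squares achieves $n^{-2p/(2p+1)}$ up to a logarithmic factor (Gy\"orfi et al.\ (2002), Section 22.3). Braun, Kohler and Krzy\.zak (2019) reached this rate, for every design with bounded support, by an estimate which only solves linear systems. They observed that the directions need only be guessed to accuracy $n^{-1/(2p+1)}$, because polynomial factors correct the remaining error. However, all $r$ directions must be guessed at once, so about $n^{rd/(2p+1)}$ systems have to be solved.

Greedy and convex methods look for one term at a time (Barron et al.\ (2008), Bach (2017)). For arbitrary designs their guarantees are those for the convex hull of the terms, typically $n^{-1/2}$ rather than $n^{-1}$ for a finite dictionary. The obstacle is cancellation. A sum of $r$ terms can be much smaller on the design than its summands, and then it is nearly orthogonal to every single term. Restricted eigenvalue conditions (Bickel, Ritov and Tsybakov (2009)) exclude this. Without them, no least squares estimate with a coordinate-separable penalty is guaranteed to improve on $n^{-1/2}$ if local minima are allowed (Zhang, Wainwright and Jordan (2017)), although exponential weighting over all subsets achieves the fast rate (Rigollet and Tsybakov (2011)).

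The closest earlier work is Kelner et al.\ (2023), on $r$-sparse linear regression with $N$ Gaussian covariates. They proposed to enlarge the dictionary until every sparse combination correlates with one of its elements, and then to apply boosting. For constant $r$ they obtained a nearly optimal sample size in polynomial time when the covariance matrix has few outlying eigenvalues. For an arbitrary covariance matrix they improved on the time $N^r$ by a polynomial factor, with an exponent that still grows linearly in $r$. They need no bound on the coefficients, whereas our error bound depends on the logarithm of such a bound.

The known hardness results leave room for a better algorithm. Zhang, Wainwright and Jordan (2014) treat estimates which must themselves be $r$-sparse. Buhai, Ding and Tiegel (2024) and Kelner et al.\ (2024) treat general estimates, but the gap they exhibit is between $r$ and $r^2$ observations.

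We ask whether $r$ has to appear in the exponent of the computing time. Our first result is geometric. For any $N$ vectors and fixed $r$, one can compute in polynomial time $O(N^2)$ subspaces of dimension $N^{o(1)}$ with the following property. Every combination of $r$ of the vectors whose length is at least $N^{-O(1)}$ times that of its coefficient vector has a constant fraction of its length in one of the subspaces (Theorem \ref{th1}). A greedy fit over these subspaces achieves the parametric rate up to a subpolynomial factor, in a time whose exponent is an absolute constant (Theorem \ref{th2}). To our knowledge no such estimate was known for arbitrary designs, even in sparse linear regression. Theorems \ref{th3} and \ref{th4} give the consequences for projection pursuit with known and with unknown links. For unknown links we do not reach the univariate rate. We replace $d$ in Stone's rate by $c(r)(\log(d+3))^{r-1}$.

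Several ideas in the proof come from elsewhere. The random walk argument in Lemma \ref{le1} adapts the method of Arora, Barak and Steurer (2015) for finding small sets of low expansion, and its conclusion is a sparse cover in the spirit of Awerbuch and Peleg (1990). Lemma \ref{le2} is a linear version of the principle that conditioning removes correlations (Barak, Raghavendra and Steurer (2011), Raghavendra and Tan (2012)). The decomposition indexed by subsets of $\{1,\dots,r\}$ is modelled on Hoeffding's decomposition. No results from these papers are needed.

We write $[r]=\{1,\dots,r\}$, $z_+=\max\{z,0\}$ and $T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$. The Euclidean norm is $\|\cdot\|$, the orthogonal projection onto a subspace $V$ is $P_V$, and $\log$ is the natural logarithm. Computing time is the number of exact operations on real numbers. Arithmetic operations, comparisons, roundings and evaluations of elementary or dictionary functions each count as one operation. We do not study rounding errors.

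Section \ref{se2} defines the estimate and states its rate of convergence. Section \ref{se3} applies it to projection pursuit. Section \ref{se4} contains the proofs.

\section{A greedy least squares estimate for sums of few terms}\label{se2}

\subsection{The list of subspaces}

We allow each term to come from a space of dimension $R$, because this is needed for unknown links.

\begin{theorem}\label{th1}
There is an absolute constant $c_0$, and for every $r\in\N$ there is a constant $c_1=c_1(r)\ge1$, with the following property. Let $N\ge2$, and let $U_1,\dots,U_N$ be $n\times R$ matrices whose columns have norm at most one. Let $0<\delta\le1/2$ and $Q\ge\max\{3,R,\log N,\log(1/\delta)\}$, and set
\begin{equation}\label{D}
D=Q^{\,c_1\cdot\left(\log\left(3+\log N/\log Q\right)\right)^{r-1}}.
\end{equation}
In time $c_1(nNR)^{c_0}$ one can compute a list $\LL$ of at most $2^{r+1}N^2$ subspaces of $\R^n$, each of dimension at most $D$, such that for all $j_1,\dots,j_r\in[N]$ and all $\beta=(\beta_1,\dots,\beta_r)\in(\R^R)^r$ the vector $s=\sum_{l=1}^rU_{j_l}\beta_l$ satisfies
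\begin{equation}\label{main}
\|s\|\le2^{r+1}\max_{V\in\LL}\|P_Vs\|+\delta\|\beta\|.
\end{equation}
\end{theorem}

The algorithm is deterministic and is described in Section \ref{se4}. It supplies an orthonormal basis for each subspace. The bound $D$ depends on $\delta$ only through $\log(1/\delta)$, so the last term in (\ref{main}) can be made negligible.

\subsection{Definition of the estimate}\label{sedef}

Let $n\ge3$, $N\ge2$ and $B\ge1$, and let $\varphi_{j,i}:\R^d\to\R$ $(j\in[N],\,i\in[R])$ be given functions. Our model is
\[
\mathcal G=\Big\{\sum_{l=1}^r\sum_{i=1}^R\beta_{l,i}\,\varphi_{j_l,i}\ :\ j_1,\dots,j_r\in[N],\ \|\beta\|\le B\Big\}.
\]
Set
\[
b=2\log n,\qquad \delta=\frac1{nB},\qquad Q=R+1+\log(nNB),\qquad k_n=\lceil2^{2r+3}\log n\rceil.
\]

To compute $m_n(x)$, insert $x$ into the sequence $X_1,\dots,X_n$ at a uniformly random position $I\in[n+1]$. Identify a function with the vector of its values at these $n+1$ points, divided by $\sqrt{n+1}$. Define $y\in\R^{n+1}$ as follows. Its entry at position $I$ is zero. Its entry at the position of $X_i$ is $2\epsilon_iT_{\log n}Y_i/\sqrt{n+1}$, where the $\epsilon_i$ are independent and uniform on $\{0,1\}$. The same $I$ and $\epsilon_i$ are used for all $x$. Note that $\|y\|\le b$.

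For $f\in\R^{n+1}$ with $\|f\|\le2b$, let $U_j$ be the matrix with the $R+1$ columns
\[
\frac{\varphi_{j,1}}{\max\{1,\|\varphi_{j,1}\|\}},\ \dots,\ \frac{\varphi_{j,R}}{\max\{1,\|\varphi_{j,R}\|\}},\ \frac f{2b},
\]
and let $\LL(f)$ be the list which Theorem \ref{th1} produces from these matrices.

Start with $f_0=0$. Given $f_k$, choose the first $V_k\in\LL(f_k)$ which maximizes $\|P_{V}(y-f_k)\|$. Expand $P_{V_k}(y-f_k)$ in the basis of $V_k$, round the coefficients towards zero to multiples of $1/n$, and add the result to $f_k$ to obtain $f_{k+1}$. This step does not increase $\|y-f_k\|$, so $\|f_k\|\le2b$ for all $k$. Finally, let $m_n(x)$ be $\sqrt{n+1}$ times the $I$-th entry of $f_{k_n}$.

\subsection{Rate of convergence}

\begin{theorem}\label{th2}
Assume (\ref{subg}) and $\EXP\{\varphi_{j,i}(X)^2\}\le1$ for all $j,i$. Then
\[
\EXP\int|m_n-m|^2d\PROB_X\le c_5\left(\frac{Q^{\,c_2\cdot\left(\log\left(3+\log N/\log Q\right)\right)^{r-1}}}{n}+\inf_{g\in\mathcal G}\int|g-m|^2d\PROB_X\right),
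\]
where $c_2=6c_1(r)$ and $c_5$ depends only on $r$, $c_3$ and $c_4$. The time needed to compute $m_n(x)$ is at most $c(r)(nNR)^{c_0+1}$.
\end{theorem}

\noindent{\bfseries Remark 1.}
Sparse linear regression is the case $R=1$, $N=d$ and $\varphi_{j,1}(x)=x^{(j)}$. Suppose that the covariates have second moments at most one, that (\ref{subg}) holds, and that $m$ is linear with at most $r$ nonzero coefficients, of Euclidean norm at most $B$. Then for every joint distribution of the covariates the expected $L_2$ error is at most
\[
c_5\cdot\frac{\exp\big(c(r)(\log\log(nNB))^r\big)}{n}.
\]
If $r$ is fixed and $B$ is polynomial in $N$, then $N^{o(1)}$ observations suffice for any fixed accuracy, and the computing time is polynomial with an exponent independent of $r$.

\medskip
\noindent{\bfseries Remark 2.}
The estimate does not belong to $\mathcal G$, and it is recomputed for each $x$. The constants $c(r)$ from our proof grow very quickly with $r$. The theorem therefore describes what is possible asymptotically and is not a proposal for practical use.

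\section{Application to projection pursuit}\label{se3}

In this section $X$ has an arbitrary distribution on $[-1,1]^d$. Other bounded supports are covered by rescaling.

\subsection{Known link function}

\begin{theorem}\label{th3}
Assume (\ref{subg}). Let $\sigma:\R\to[-1,1]$ be a known function with Lipschitz constant one, and suppose that
\[
m(x)=\sum_{l=1}^r\gamma_l\,\sigma(a_l^Tx+b_l),
\]
where $\gamma_l$, $b_l$ and the components of $a_l$ are at most $n$ in absolute value. Apply the estimate of Subsection \ref{sedef} with $R=1$ and $B=rn$ to the functions $\sigma(a^Tx+b')$, where $b'$ and the components of $a$ run through the multiples of $n^{-2}$ in $[-n,n]$. Then for $n$ sufficiently large
\[
\EXP\int|m_n-m|^2d\PROB_X\le\frac{\exp\big(c_6(\log\log n)^r\big)}{n},
\]
where $c_6$ depends only on $r$. The computing time is $O(n^{c_7d})$ with an absolute constant $c_7$.
\end{theorem}

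Thus a network with one hidden layer of $r$ neurons can be estimated at the rate $n^{-1+o(1)}$ at a cost which is polynomial in that of a grid search for a single neuron.

\subsection{Unknown link functions}

We use the piecewise polynomials of Braun, Kohler and Krzy\.zak (2019). Let $M\in\N$. The index $j$ runs through the $N=(2M+1)^d$ vectors $v\in[-1,1]^d$ whose components are multiples of $1/M$. The functions belonging to $v$ are
\begin{equation}\label{basis}
x\mapsto x^\alpha\,(1-|Mv^Tx-i|)_+\qquad(\alpha\in\N_0^d,\ |\alpha|\le q,\ i\in\{-dM,\dots,dM\}),
\end{equation}
where $x^\alpha$ is the monomial with exponent $\alpha$ and $|\alpha|$ is its degree. Hence $R=(2dM+1)\binom{q+d}{d}$.

\begin{theorem}\label{th4}
Assume (\ref{subg}). Suppose that $m$ satisfies (\ref{pp}) with $(p,C)$-smooth functions $g_l$ whose derivatives of orders $0,\dots,q$ are bounded by $C$ on $[-d,d]$. Set
\[
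d^*=c_2(r)\,(\log(d+3))^{r-1},
\]
and apply the estimate of Subsection \ref{sedef} to the functions (\ref{basis}) with $M=\lceil n^{1/(2p+d^*)}\rceil$ and $B=n$. Then for $n$ sufficiently large
\[
\EXP\int|m_n-m|^2d\PROB_X\le c_8\,n^{-\frac{2p}{2p+d^*}},
\]
where $c_8$ depends only on $r,d,p,C,c_3,c_4$. The computing time is $O\big(n^{c_9(1+d/(2p+1))}\big)$ with an absolute constant $c_9$.
\end{theorem}

\noindent{\bfseries Remark 3.}
The exponent in Theorem \ref{th4} is close to the univariate one when $p$ is large compared with $d^*$. For example, fix $r$ and let $p=d$ tend to infinity. Stone's exponent is then $2/3$, whereas ours and the univariate one both tend to $1$. Our time exponent stays below an absolute constant, while the search over all directions has an exponent tending to $r/2$. For small $p$ or small $d$ the theorem does not improve on known rates. We do not know whether the univariate rate itself can be reached for every $p$ and every design with a time exponent independent of $r$.

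\section{Proofs}\label{se4}

The idea behind Theorem \ref{th1} is to make the $r$ unknown terms nearly orthogonal by splitting off what they have in common. A direction shared by many candidates is projected out. If two terms remain correlated after this, they lie in a small cluster of candidates, and the name of that cluster can be guessed cheaply. We then repeat the procedure inside the clusters. Each guess costs only a small power of the factor by which it reduces the number of candidates, so that $2N$ sequences of guesses cover all $N^r$ choices of the terms.

\subsection{Choice of the parameters}

Up to the end of Subsection \ref{sep1} we use the notation of Theorem \ref{th1}, and $c$ denotes constants which depend only on $r$. Set $\eta=4^{-r}/12$. Let $i_0$ be the smallest integer with
\begin{equation}\label{i0}
2^{\eta i_0}\ge320\cdot4^rQ^2,
\end{equation}
let $\Gamma=2^{i_0}$, and let $t$ be the smallest positive integer with $N^{2(1-\eta)^t}\le\Gamma$. Set $D_1=R$ and, for $h=2,\dots,r$,
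\[
\tau_h=\frac{4^{-r-1}}{D_{h-1}},\qquad\theta_h=\frac{\tau_h^{4t}}{2\Gamma^2},\qquad D_h=\left\lceil\frac{6\cdot2^rQD_{h-1}}{\theta_h}\right\rceil.
\]
We have $\log\Gamma\le c\log Q$, $t\le c\log(3+\log N/\log Q)$ and $\log D_h\le ct(\log D_{h-1}+\log Q)$. Hence $D_1\le\dots\le D_r\le D$ if $c_1$ is large enough. If $D_r\ge n$, the list $\LL=\{\R^n\}$ proves Theorem \ref{th1}. So we assume $D_r<n$.

\subsection{A covering result for graphs}

\begin{lemma}\label{le1}
Consider a bipartite graph with sides $A$ and $A'$, each with at most $N$ vertices, and a probability distribution $w\ge1/N$ on $A$. Let $\tau>0$. Suppose that each vertex $u$ carries a vector $\psi(u)$ of norm at most one such that
\begin{itemize}
\item[(i)] $\langle\psi(u),\psi(v)\rangle\ge\tau$ for every edge $uv$;
\item[(ii)] $\langle\psi(u),\psi(u')\rangle\ge0$ for all $u,u'\in A$;
\item[(iii)] $\sum_{u\in A}w(u)\langle\psi(u_0),\psi(u)\rangle\le\tau^{4t}/(2\Gamma^2)$ for all $u_0\in A$.
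\end{itemize}
Then in time $cN^{O(1)}$ one can compute sets of vertices, called clusters, each with an integer level $i\ge i_0$, such that
\begin{itemize}
\item[(a)] both ends of every edge lie in a common cluster;
\item[(b)] a cluster $S$ of level $i$ satisfies $w(S\cap A)\le2^{-i/2}$;
\item[(c)] every vertex lies in at most $2^{2\eta i}$ clusters of level $i$.
\end{itemize}
\end{lemma}

\noindent{\bfseries Proof.}
We delete edges in phases $\Delta=2^{\lceil2\log_2N\rceil},\dots,2,1$. There are at most $4Q$ phases. During phase $\Delta$, every $u\in A$ has at most $\Delta w(u)$ remaining edges. We call $u$ active if it has more than $\Delta w(u)/2$ of them. The active graph consists of the remaining edges at active vertices and of their ends. The phase stops when no vertex is active. After the last phase no edge remains.

Set $\phi_i=2^{-\eta i}/40$. We claim that a nonempty active graph contains a nonempty vertex set $S$ such that, for some $i\ge i_0$,
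\begin{equation}\label{core}
\begin{array}{l}
w(S\cap A)\le2^{-i/2},\ \text{and every vertex of $S$ has at least}\\
\text{a fraction $\phi_i$ of its active edges inside $S$.}
\end{array}
\end{equation}
Given the claim, we record $S$ as a cluster of level $i$, delete the active edges inside $S$, and continue. This yields (a) and (b). Within a phase the degree of a vertex in the active graph never increases. Each cluster of level $i$ containing the vertex multiplies this degree by at most $1-\phi_i$. So the vertex lies in at most $1+(\log N)/\phi_i\le80Q\,2^{\eta i}$ such clusters per phase, and (c) follows from (\ref{i0}).

It remains to prove the claim. If the active vertices have total weight at most $1/\Gamma$, take the whole active graph and $i=i_0$. Otherwise let $\pi$ and $\pi'$ be the distributions of the two ends of a uniformly chosen active edge. For active $u$ we have
\begin{equation}\label{piw}
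w(u)/2\le\pi(u)\le2\Gamma w(u).
\end{equation}
Let $K:L_2(\pi)\to L_2(\pi')$ be the operator which averages over the neighbours of a vertex in the active graph. Then $K^*K$ is a positive semidefinite Markov operator, and $K$ and $K^*$ are contractions. They act on vector valued functions coordinatewise. By (i) and the Cauchy--Schwarz inequality, $\|K\psi\|_{\pi'}\ge\tau$. The spectral measure of $\psi$ has mass at most one, so Jensen's inequality gives
\[
\langle\psi,(K^*K)^t\psi\rangle_\pi\ge\tau^{2t}.
\]

For an active vertex $u_0$, let $f_k=(K^*K)^k(1_{\{u_0\}}/\pi(u_0))$ and $a_k=\|f_k\|_\pi^2$. Each $f_k$ is a probability density with respect to $\pi$, and $N^2\ge a_0\ge a_1\ge\dots$. The last display says that the $\pi$-average over $u_0$ of $\sum_u\pi(u)f_t(u)\langle\psi(u_0),\psi(u)\rangle$ is at least $\tau^{2t}$. Hence for some $u_0$, by the Cauchy--Schwarz inequality, (ii), (iii) and (\ref{piw}),
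\[
\tau^{4t}\le a_t\sum_u\pi(u)\langle\psi(u_0),\psi(u)\rangle^2\le a_t\,\tau^{4t}/\Gamma.
\]
So by trying all $u_0$ we find one with $a_t\ge\Gamma$. By the choice of $t$ there is then a $k<t$ with $a_{k+1}\ge a_k^{1-\eta}$. Write $a=a_k$ and $i=\lfloor\log_2a\rfloor\ge i_0$, and set
\[
S_0=\{u:f_k(u)\ge a^{1-\eta}/4\},\qquad g=f_k1_{S_0}.
\]
Markov's inequality and (\ref{piw}) give $w(S_0)\le8a^{\eta-1}\le2^{-i/2}$. Moreover $\|f_k-g\|_\pi^2\le a^{1-\eta}/4$ and $\|g\|^2_\pi\le a$. Therefore
\begin{equation}\label{Kg}
\|Kg\|_{\pi'}\ge\|K^*Kg\|_\pi\ge\sqrt{a_{k+1}}-\|f_k-g\|_\pi\ge\tfrac12a^{(1-\eta)/2}\ge\tfrac12a^{-\eta/2}\|g\|_\pi,
\end{equation}
and in particular $g\ne0$.

Start with the union of $S_0$ and the vertices of the active graph in $A'$. Repeatedly remove a vertex which has less than a fraction $\phi_i$ of its active edges inside the current set. If a nonempty set remains, it satisfies (\ref{core}).

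Suppose that nothing remains. Charge each active edge at $S_0$ to the end which was removed first. Every vertex is charged with less than a fraction $\phi_i$ of its active edges. For any function $g'$ on $A'$, the quantity $\langle Kg,g'\rangle_{\pi'}$ is the average of $g(u)g'(v)$ over the active edges $uv$. Apply the Cauchy--Schwarz inequality separately to the edges charged to $A$ and to those charged to $A'$. This gives
\[
\langle Kg,g'\rangle_{\pi'}\le2\sqrt{\phi_i}\,\|g\|_\pi\|g'\|_{\pi'}.
\]
With (\ref{Kg}) we obtain $a^{-\eta}\le16\phi_i=0.4\cdot2^{-\eta i}$, which contradicts $a<2^{i+1}$. This proves the claim.

Each cluster deletes at least one edge, and $t\le c\log N$, so the time bound follows. \hfill$\Box$

\subsection{Labels and blocks}

From now on $T$, $T'$ and $W$ denote nonempty subsets of $[r]$.

A \emph{labelling} assigns a finite word $\lambda_T(l,j)$ to every $T$, every $l\in T$ and every $j\in[N]$, where $\lambda_{\{l\}}(l,j)=j$. The \emph{labels of $T$} are the tuples
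\[
z_T(l,j)=(\lambda_W(l,j))_{W\supseteq T}\qquad(l\in T,\ j\in[N]).
\]
A label $u$ of $T$ determines, by restriction, a label $u|_W$ of every $W\supseteq T$. Labels of different sets are regarded as different.

Let $\ZZ_T=\{z_T(\min T,j):j\in[N]\}$. For $T\subsetneq W$ and a label $z$ of $W$, set
\[
\ZZ_T(z)=\{u\in\ZZ_T:u|_W=z\}.
\]
If this set is not empty, we equip it with the probability distribution $w$ for which $w(u)$ is proportional to the number of $j$ with $z_T(\min T,j)=u$. Then $w\ge1/N$.

We enlarge $\R^n$ by orthonormal vectors $e_{T,i}$ $(i\in\N)$, of which only finitely many will be used. Let $\Pi$ be the projection onto $\R^n$. Let $\Pi_W$ be the projection onto the span of $\R^n$ and all $e_{W',i}$ with $W'\supseteq W$. Note that
\begin{equation}\label{PiPi}
\Pi_T\Pi_{T'}=\Pi_{T\cup T'}.
\end{equation}

To every label $u$ we attach a sequence $G(u)$ of vectors, called generators. If $u=z_{\{l\}}(l,j)$, the $i$-th generator is the $i$-th column of $U_j$ plus $\delta e_{\{l\},i}$, for $i\in[R]$. All other sequences are initially empty. For a label $u$ of $T$, let $L(u)$ be the span of the generators in $G(u|_W)$ for all $W\supsetneq T$. The \emph{block} $H(u)$ is the orthogonal complement of $L(u)$ in the span of $L(u)$ and $G(u)$. We write $P_u=P_{H(u)}$, and we give $H(u)$ the orthonormal basis produced by the Gram--Schmidt process.

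\emph{Saturation} is the following procedure. Look for sets $T\subsetneq W$, a label $z$ of $W$, a label $u_0\in\ZZ_T(z)$ and a basis vector $y$ of $H(u_0)$ such that
\begin{equation}\label{sat}
\sum_{u\in\ZZ_T(z)}w(u)\|P_u\Pi_Wy\|^2>\theta_{|W|}.
\end{equation}
Take the first such choice in a fixed order, and append $\Pi_Wy+\delta e_{W,i}$ to $G(z)$, where $i=|G(z)|+1$. Update the blocks and repeat until (\ref{sat}) never holds.

\begin{lemma}\label{le2}
Throughout saturation, $|G(z)|\le D_{|W|}$ for every label $z$ of every $W$. In particular, saturation terminates.
\end{lemma}

\noindent{\bfseries Proof.}
Every generator has squared norm at most $2$. We also have the following invariant.
\begin{quote}
The $i$-th generator of a label $u$ of $T$ equals $\delta e_{T,i}$ plus a linear combination of a vector in $\R^n$, the $e_{T,i'}$ with $i'<i$, and the $e_{W,i'}$ with $W\supsetneq T$ and $i'\le|G(u|_W)|$.
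\end{quote}
It holds initially. Suppose that it holds before a step. Then the vector $y\in H(u_0)$ involves $e_{W',i'}$ only if $W'\supseteq T$ and $i'\le|G(u_0|_{W'})|$. The projection $\Pi_W$ keeps only the sets $W'\supseteq W$, and for these $u_0|_{W'}=z|_{W'}$. So the invariant also holds for the new generator.

For a label $u$, let $d_i$ be the distance of its $i$-th generator from the span of $L(u)$ and the earlier generators in $G(u)$. By the invariant, $\delta\le d_i\le\sqrt2$. Set
\[
\Phi(u)=\sum_i\log(d_i^2/\delta^2)\ge0.
\]
Each generator of $u$ contributes at most $\log(2/\delta^2)\le3Q$ when it is created.

The product of the $d_i^2$ is the Gram determinant of the generators after projection onto $L(u)^\perp$. Suppose that a new generator $g$ enters $L(u)$, and let $\hat g$ be its normalized component orthogonal to the old $L(u)$. Then the determinant is multiplied by
\[
1-\|P_u\hat g\|^2\le1-\|P_ug\|^2/2,
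\]
where $P_u$ refers to the block before the step. So $\Phi(u)$ decreases by at least $\|P_ug\|^2/2$. For $g=\Pi_Wy+\delta e_{W,i}$, the invariant shows that $e_{W,i}$ is orthogonal to $H(u)$. Hence $P_ug=P_u\Pi_Wy$.

We now use induction on $h=|W|$. The case $h=1$ is clear. Fix a label $z$ of $W$ and a set $T\subsetneq W$ with $\ZZ_T(z)\neq\emptyset$, and consider the nonnegative quantity $\sum_{u\in\ZZ_T(z)}w(u)\Phi(u)$. It grows only through the creation of generators of these labels $u$. By induction, the initial value and all increases add up to at most $3QD_{h-1}$. By (\ref{sat}), each step which uses $T$ and $z$ lowers the quantity by more than $\theta_h/2$. So there are at most $6QD_{h-1}/\theta_h$ such steps. Summing over $T$ gives $|G(z)|\le D_h$. \hfill$\Box$

\medskip
Call $T$ and $T'$ incomparable if neither contains the other. For an ordered pair of incomparable sets and a label $z$ of $W=T\cup T'$, consider the bipartite graph with sides $A=\ZZ_T(z)$ and $A'=\ZZ_{T'}(z)$ in which $u$ and $v$ are joined if
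\begin{equation}\label{edge}
\tr(P_uP_v)>4^{-r-1}.
\end{equation}

\begin{lemma}\label{le3}
After saturation, each such graph with nonempty sides satisfies the assumptions of Lemma \ref{le1} with $\tau=\tau_{|W|}$.
\end{lemma}

\noindent{\bfseries Proof.}
Let $h=|W|$ and $\psi(u)=\Pi_WP_u\Pi_W/\sqrt{D_{h-1}}$, and use the trace inner product. The blocks involved have dimension at most $D_{h-1}$ by Lemma \ref{le2}, so $\|\psi(u)\|\le1$. The matrices $\psi(u)$ are positive semidefinite, which gives (ii).

For $u\in A$ and $v\in A'$ we have $P_u=P_u\Pi_T$ and $P_v=\Pi_{T'}P_v$. Hence $P_uP_v=P_u\Pi_WP_v$ by (\ref{PiPi}), and
\[
\tr(P_uP_v)=\tr\big((P_uP_v)(P_uP_v)^T\big)=\tr(P_u\Pi_WP_v\Pi_W)=D_{h-1}\langle\psi(u),\psi(v)\rangle.
\]
This gives (i). Finally, for $u_0\in A$, with $y$ running through the basis of $H(u_0)$,
\[
\sum_{u\in A}w(u)\langle\psi(u_0),\psi(u)\rangle=\frac1{D_{h-1}}\sum_y\sum_{u\in A}w(u)\|P_u\Pi_Wy\|^2\le\theta_h,
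\]
because (\ref{sat}) fails for each $y$. This is (iii). \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}\label{sep1}

\emph{Step 1: The algorithm.}
An \emph{instruction} is a tuple $(T,T',i,\nu,\nu')$ with $T,T'$ incomparable, an integer $i\ge i_0$ called its level, and integers $1\le\nu,\nu'\le2^{2\eta i}$. It transforms a labelling as follows.

Run saturation from the initial generators. Set $W=T\cup T'$. For each label $z$ of $W$, apply Lemma \ref{le1} to the graph of $(T,T',z)$ and number its clusters. Then append one symbol to every word $\lambda_W(l,j)$:
\begin{itemize}
\item for $l\in T$, the number of the $\nu$-th cluster of level $i$ which contains $z_T(l,j)$;
\item for $l\in T'\setminus T$, the number of the $\nu'$-th cluster of level $i$ which contains $z_{T'}(l,j)$.
\end{itemize}
In both cases the clusters are those of the graph of $(T,T',z_W(l,j))$. If there is no such cluster, append a dummy symbol. All other words are unchanged.

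In the initial labelling, all words $\lambda_T(l,j)$ with $|T|\ge2$ are empty. Consider every sequence of instructions, including the empty one, whose levels add up to at most
\[
E=2\cdot4^r\log_2N.
\]
Apply the sequence to the initial labelling, saturate the result, and put the spaces $\Pi H(u)$, for all $T$ and all $u\in\ZZ_T$, into $\LL$. These spaces have dimension at most $D_r\le D$.

\medskip
\emph{Step 2: The size of the list and the computing time.}
Give an instruction of level $i$ the weight $2^{-6\eta i}$. By (\ref{i0}), the total weight of all instructions is at most
\[
4^r\sum_{i\ge i_0}2^{4\eta i}\,2^{-6\eta i}\le\frac{4^r\,2^{-2\eta i_0}}{\eta}\le\frac12.
\]
Let the weight of a sequence be the product of the weights of its instructions. Then all finite sequences together have weight at most $2$. Each sequence used in Step 1 has weight at least $2^{-6\eta E}=1/N$. So there are at most $2N$ of them, and $|\LL|\le2^{r+1}N^2$.

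These sequences are closed under taking initial segments, so at most $2N$ labellings occur. Each has at most $r2^rN$ labels, consisting of words of length at most $c\log N$. By Lemma \ref{le2} and $D_r<n$, a saturation has at most $cNn$ steps. Each step consists of linear algebra for at most $cN$ labels in dimension at most $cn$. Together with Lemma \ref{le1}, this bounds the total time by $c(nN)^{c_0}$ with an absolute constant $c_0$.

\medskip
\emph{Step 3: A good sequence exists for every choice of terms.}
Fix $j_1,\dots,j_r$. Say that a labelling \emph{fits} if, for every $T$, the word $\lambda_T(l,j_l)$ is the same for all $l\in T$. The initial labelling fits. For a labelling which fits, the label $z_T^*=z_T(l,j_l)$ does not depend on $l\in T$ and belongs to $\ZZ_T$. Moreover $z_T^*|_W=z_W^*$ for $W\supseteq T$. Define
\[
\Psi=\sum_{T\subsetneq W}\log_2\big|\{j\in[N]:z_W(\min T,j)=z_W^*\}\big|.
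\]
The set belonging to $(T,W)$ contains $j_{\min T}$. Hence $0\le\Psi\le4^r\log_2N$.

Saturate the labelling, and suppose that $z_T^*$ and $z_{T'}^*$ satisfy (\ref{edge}) for some incomparable $T,T'$. Set $W=T\cup T'$. By Lemmas \ref{le3} and \ref{le1}, the two labels lie in a common cluster $S$ of the graph of $(T,T',z_W^*)$. Let $i$ be its level. By (c), there are $\nu,\nu'\le2^{2\eta i}$ such that $S$ is the $\nu$-th cluster of level $i$ containing $z_T^*$ and the $\nu'$-th cluster of level $i$ containing $z_{T'}^*$.

The instruction $(T,T',i,\nu,\nu')$ appends the number of $S$ to $\lambda_W(l,j_l)$ for all $l\in W$. So the new labelling fits. None of the sets in the definition of $\Psi$ grows, since words are only extended. An index $j$ stays in the set belonging to $(T,W)$ only if its old label $z_T(\min T,j)$ lies in $S$. By (b) and the definition of $w$, the size of this set is multiplied by at most $2^{-i/2}$. Thus $\Psi$ decreases by at least $i/2$.

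We repeat this as long as possible. The process stops after a sequence of instructions whose levels add up to at most $E$. Hence one of the labellings in Step 1 fits and satisfies, after saturation,
\begin{equation}\label{orth}
\|P_{z_T^*}P_{z_{T'}^*}\|\le\big(\tr(P_{z_T^*}P_{z_{T'}^*})\big)^{1/2}\le2^{-r-1}
\end{equation}
for all incomparable $T,T'$. If $T\subsetneq T'$, then $H(z_{T'}^*)\subseteq L(z_T^*)$, so the two blocks are orthogonal. Therefore (\ref{orth}) holds for all $T\ne T'$.

\medskip
\emph{Step 4: Proof of (\ref{main}).}
We use the labelling from Step 3. Downward induction on $|T|$ shows that every generator of $z_T^*$ lies in $\sum_{W\supseteq T}H(z_W^*)$. The vector
\[
\tilde s=s+\delta\sum_{l=1}^r\sum_{i=1}^R\beta_{l,i}\,e_{\{l\},i}
\]
is a linear combination of the generators of $z_{\{1\}}^*,\dots,z_{\{r\}}^*$. So $\tilde s=\sum_Ty_T$ with $y_T\in H(z_T^*)$. By (\ref{orth}),
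\[
\|s\|^2+\delta^2\|\beta\|^2=\|\tilde s\|^2\ge\sum_T\|y_T\|^2-2^{-r-1}\Big(\sum_T\|y_T\|\Big)^2\ge2^{-r-1}\Big(\sum_T\|y_T\|\Big)^2,
\]
where we used $\sum_T\|y_T\|^2\ge2^{-r}(\sum_T\|y_T\|)^2$.

If $\|s\|\le\delta\|\beta\|$, there is nothing to prove. Otherwise $\sum_T\|y_T\|\le2^{r/2+1}\|s\|$. Each $\Pi y_T$ lies in a space from $\LL$, and $s=\sum_T\Pi y_T$. Hence
\[
\|s\|^2=\sum_T\langle s,\Pi y_T\rangle\le2^{r/2+1}\|s\|\max_{V\in\LL}\|P_Vs\|,
\]
which implies (\ref{main}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

The time bound follows from Theorem \ref{th1}, which is applied $k_n$ times. Below, $c$ depends only on $r,c_3,c_4$, and $D\ge Q$ is given by (\ref{D}). Set $\bar m(x)=\EXP\{T_{\log n}Y|X=x\}$. By Jensen's inequality and (\ref{subg}),
\begin{equation}\label{trunc}
\int|\bar m-m|^2d\PROB_X\le\EXP\{Y^21_{\{|Y|>\log n\}}\}\le c/n.
\end{equation}

\emph{Step 1: Reduction to the error at the design points.}
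Consider an auxiliary experiment with $n+1$ independent copies $(X_i,Y_i)$ of $(X,Y)$, independent fair coins $\epsilon_i\in\{0,1\}$ and an independent uniform index $I\in[n+1]$. Run the greedy iteration on
\[
y=(2\epsilon_iT_{\log n}Y_i)_{i\in[n+1]}/\sqrt{n+1},\qquad\text{and set}\qquad\mu=(\bar m(X_i))_{i\in[n+1]}/\sqrt{n+1}.
\]
Conditionally on $\epsilon_I=0$, this experiment has the same distribution as the computation of $m_n$ at an independent point $X$. The condition has probability $1/2$, and $f_{k_n}$ does not depend on $I$ in the auxiliary experiment. Therefore
\begin{equation}\label{loo}
\EXP\int|m_n-\bar m|^2d\PROB_X\le2\,\EXP\|f_{k_n}-\mu\|^2,
\end{equation}
where the right-hand side refers to the auxiliary experiment. We now condition on $X_1,\dots,X_{n+1}$. The entries of $\xi=y-\mu$ are then independent and centred, and each lies in an interval of length $2b/\sqrt{n+1}$.

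\medskip
\emph{Step 2: The noise.}
In each iteration we choose one of at most $2^{r+1}N^2$ subspaces and at most $D$ coefficients. Each coefficient is a multiple of $1/n$ in $[-b,b]$. The list $\LL(f)$ depends only on $f$ and on the design points. Hence all basis vectors which can occur in any of the $k_n$ lists, for any value of $y$, belong to a set which is determined by the design points. Its size is at most a number $J\ge1$ with
\[
\log J\le c\,k_n(D\log n+\log N)\le cDQ^2.
\]
For a fixed unit vector $v$, Hoeffding's inequality gives $\PROB\{|\langle v,\xi\rangle|>z\}\le2\exp(-nz^2/(2b^2))$. So with probability at least $1-1/n$, every subspace $V$ in every list satisfies $\|P_V\xi\|\le\varepsilon$, where
\[
\varepsilon^2=\frac{2Db^2\log(2Jn)}{n}\le\frac{cD^2Q^4}{n}\le\frac{cD^6}n.
\]
On the complementary event we use $\|f_{k_n}-\mu\|\le3b$. In Step 3 we assume that the bound on the noise holds.

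\medskip
\emph{Step 3: The iteration.}
Fix $g\in\mathcal G$, identify it with its vector of values, and set $\alpha=\|g-\mu\|$. The vector $s=g-f_k$ has the form required in Theorem \ref{th1} for the matrices which define $\LL(f_k)$. Its coefficient vector $\beta'$ consists of the numbers $\beta_{l,i}\max\{1,\|\varphi_{j_l,i}\|\}$, one entry $-2b$, and zeros. It does not depend on $k$, and $\EXP\|\beta'\|^2\le2B^2+4b^2$.

Write $\Delta_k=\|\mu-f_k\|$ and $v_k=\|P_{V_k}(\mu-f_k)\|$. By the choice of $V_k$, every $V\in\LL(f_k)$ satisfies $\|P_V(\mu-f_k)\|\le v_k+2\varepsilon$. So (\ref{main}) gives
\[
\Delta_k\le\alpha+2^{r+1}(v_k+2\varepsilon+\alpha)+\delta\|\beta'\|\le2^{r+1}(v_k+\zeta),\qquad\text{where }\zeta=2\alpha+2\varepsilon+\delta\|\beta'\|.
\]
Consequently $v_k^2\ge2^{-2r-3}\Delta_k^2-\zeta^2$.

The increment $f_{k+1}-f_k$ lies in $V_k$. It differs from $P_{V_k}(\mu-f_k)$ by a vector of norm at most $\varepsilon+\sqrt D/n\le2\varepsilon$. By Pythagoras' theorem,
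\[
\Delta_{k+1}^2\le\Delta_k^2-v_k^2+4\varepsilon^2\le(1-2^{-2r-3})\Delta_k^2+2\zeta^2.
\]
Since $\Delta_0\le b$, the choice of $k_n$ yields $\Delta_{k_n}^2\le b^2/n+2^{2r+4}\zeta^2$.

We take expectations and use $\EXP\alpha^2=\int|g-\bar m|^2d\PROB_X$ and $\delta=1/(nB)$. This gives
\[
\EXP\|f_{k_n}-\mu\|^2\le c\Big(\frac{D^6}n+\int|g-\bar m|^2d\PROB_X\Big).
\]
The assertion follows from (\ref{trunc}) and (\ref{loo}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Rounding $a_l$ and $b_l$ to the grid changes $m$ by at most $r(d+1)/n$ on $[-1,1]^d$. The rounded function belongs to $\mathcal G$. We have $N=(2n^3+1)^{d+1}$, so $\log Q\le2\log\log n$ for $n$ sufficiently large. Furthermore $\log(3+\log N/\log Q)\le\log(3+Q)\le2\log Q$. Theorem \ref{th2} now gives both the error bound and the time bound. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

Here $c$ may depend on $r,d,p,C,c_3,c_4$. For each $l$, choose a grid vector $v_l$ with $\|a_l-v_l\|_\infty\le1/M$. Let $p_{l,i}$ be the Taylor polynomial of $g_l$ of degree $q$ at the point $i/M$, and set
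\[
g(x)=\sum_{l=1}^r\sum_{i=-dM}^{dM}p_{l,i}(a_l^Tx)\,(1-|Mv_l^Tx-i|)_+.
\]
Let $x\in[-1,1]^d$. For each $l$, the factors $(1-|Mv_l^Tx-i|)_+$ are nonnegative and add up to one. If the $i$-th factor is positive, then $|a_l^Tx-i/M|\le(d+1)/M$. By Taylor's theorem,
\[
|g(x)-m(x)|\le rC\left(\frac{d+1}M\right)^p.
\]
Each $p_{l,i}(a_l^Tx)$ is a polynomial in $x$ of degree at most $q$ with coefficients bounded by $c$. So $g$ is a combination of the functions (\ref{basis}) belonging to $v_1,\dots,v_r$. Its coefficient vector has norm at most $c\sqrt M$, which is at most $n$ for large $n$. Hence $g\in\mathcal G$.

The functions (\ref{basis}) are bounded by one on the cube. We have $2M+1\le Q\le cM$, and therefore $\log N/\log Q\le d$. Theorem \ref{th2} bounds the expected $L_2$ error by
\[
c\Big(\frac{M^{d^*}}{n}+M^{-2p}\Big)\le c\,n^{-\frac{2p}{2p+d^*}}.
\]
Finally, $nNR\le c\,n^{1+(d+1)/(2p+1)}$, which gives the time bound. \hfill$\Box$

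\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arora, S., Barak, B., and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM} 62.
\item Awerbuch, B., and Peleg, D. (1990). Sparse partitions. \emph{Proceedings of FOCS}.
\item Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research} 18.
\item Barak, B., Raghavendra, P., and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. \emph{Proceedings of FOCS}.
\item Barron, A.~R., Cohen, A., Dahmen, W., and DeVore, R.~A. (2008). Approximation and learning by greedy algorithms. \emph{Annals of Statistics} 36.
\item Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37.
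\item Braun, A., Kohler, M., and Krzy\.zak, A. (2019). Analysis of the rate of convergence of neural network regression estimates which are easy to implement. arXiv preprint.
\item Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \emph{Proceedings of COLT}.
\item Friedman, J.~H., and Stuetzle, W. (1981). Projection pursuit regression. \emph{Journal of the American Statistical Association} 76.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. \emph{Advances in Neural Information Processing Systems} 36.
\item Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{Proceedings of COLT}.
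\item Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proceedings of SODA}.
\item Rigollet, P., and Tsybakov, A.~B. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Annals of Statistics} 39.
\item Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10.
\item Zhang, Y., Wainwright, M.~J., and Jordan, M.~I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proceedings of COLT}.
\item Zhang, Y., Wainwright, M.~J., and Jordan, M.~I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electronic Journal of Statistics} 11.
\end{list}

\end{document}
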